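\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\proofname}{Proof:}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\same}{\mathrm{same}}
\newcommand{\Opa}{\mathrm{OPA}}
\newcommand{\To}[1]{\overset{#1}{\Rightarrow}}

\title{Verifying opacity of modular systems for all sizes:\\ a classification of topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study current-state, $K$-step and infinite-step opacity of modular systems of unbounded size. The components are copies of finitely many nondeterministic automata. They synchronize over channels, on both observable and unobservable events. The intruder knows the system and sees the channel of each observable event. For a fixed class of topologies and a fixed $K\in\mathbb N\cup\{\infty\}$, the problem is to decide, given the automata, whether every system with a topology in the class is $K$-step opaque.

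We settle this problem for every nonempty class when a state is secret as soon as one component is in a secret state. If the class contains arbitrarily long paths, the problem is undecidable. Otherwise the class has a finite depth $d$, which counts its levels of nested replication, and the problem is $2d$-EXPSPACE-complete (PSPACE-complete for $d=0$). The decision procedure is compositional: it replaces the unboundedly many subsystems at each level by one finite automaton. When all components must be in secret states, we show for classes of connected topologies that the problem is PSPACE-complete if the number of channels is bounded, and undecidable otherwise.

\section{Introduction}

A system is \emph{opaque} if an intruder, who knows its model and observes some of its events, can never be certain that a secret has occurred. \emph{Current-state} opacity protects the present state. \emph{$K$-step} opacity \cite{SH11} also protects the states visited during the last $K$ observations, and \emph{infinite-step} opacity \cite{SH12} protects the entire past. A recent overview is given in \cite{Yin26}.

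Large systems are usually modeled as interacting components. For such systems, Mohajerani and Lafortune \cite{ML19} transform opacity verification to compositional nonblocking verification. They consider two joint secrets: under $\|_\lor$ some component is in a secret state, and under $\|_\land$ all components are. They test their method on two families, one with a growing number of players and one with a growing series of houses, and reach thousands of automata. Their method requires all shared events to be observable. Without this assumption, verifying a single modular system is EXPSPACE-complete rather than PSPACE-complete \cite{MY19}; an incremental method for that case is given in \cite{NLH18}.

These results concern one system at a time. A designer who replicates components wants a guarantee for all sizes, and with unobservable communication such a guarantee does not follow from the small cases. Each added component may disclose something about a hidden event in which all of them took part. This paper asks for which families of systems opacity can be verified for all sizes, and at what cost.

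Verification for all sizes is undecidable in general \cite{AK86}. For coverability properties, a bound on the length of paths in the topology restores decidability in several models \cite{Mey08,DSZ10}. Opacity is of a different form. It asks that every behavior have a non-secret explanation, and the explanation must choose the hidden events of unboundedly many components consistently. For Petri nets, for example, opacity is undecidable \cite{TLSG17}. The closest positive result known to us is that of Siirtola and Kortelainen \cite{SK15}, who obtain cutoffs for trace refinement of replicated systems, provided the specification involves no hiding. In opacity the specification is the system itself with its unobservable events hidden, so this is the case they exclude. Results on state-based knowledge \cite{KL13} and on hyperproperties of population protocols \cite{WWGS24} concern other models of observation.

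This paper gives a complete answer for $\|_\lor$. To each class of topologies we assign a \emph{depth} $d\in\mathbb N\cup\{\infty\}$. Players that share a channel form a class of depth one, any number of such groups joined by a further channel form a class of depth two, and houses in series form a class of infinite depth. For every fixed $K$, verification for all sizes is $2d$-EXPSPACE-complete if $d$ is finite, and undecidable otherwise. The class need not be closed under any operation, or even be computable; it is fixed, and the algorithm depends on it. For $\|_\land$ and connected topologies, only depth zero is decidable.

The main step is an elimination theorem for one level of replication. It shows that if explanations exist for all numbers of subsystems, then they can be assembled from a finite \emph{plan} that each subsystem follows independently. Plans for one level become inputs to the next, so the step can be iterated. The proof combines B\"uchi's use of Ramsey's theorem \cite{Buc62} with the idea, familiar from structural Ramsey theory \cite{BP11}, that a solution on a rich enough instance contains a uniform one. We also use the copycat argument \cite{Esp14}, the description of bounded-depth families by nested replication \cite{WZH10}, and Stockmeyer's nested counters \cite{Sto74}.

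Section~\ref{sec:model} introduces the model, and Section~\ref{sec:main} states the main theorems. Sections~\ref{sec:patterns} and~\ref{sec:elim} develop the verification procedure for $\|_\lor$, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:and} treats $\|_\land$, and Section~\ref{sec:concl} concludes.

\section{Modeling framework}\label{sec:model}

\subsection{Automata and their composition}

An \emph{automaton} $G=\langle\Sigma,Q,\to,Q^\circ\rangle$ is finite and nondeterministic, and has a nonempty set $Q^\circ$ of initial states. Transitions are labeled by events of $\Sigma$ or by the silent event $\tau\notin\Sigma$. Some states are \emph{secret}. Each event of $\Sigma$ is \emph{observable} or \emph{unobservable}, and $\tau$ is unobservable.

In a synchronous composition, an event of $\Sigma$ is executed jointly by all components that have it in their alphabet, \emph{whether it is observable or not}. The event $\tau$ is never synchronized. Following \cite{ML19}, a composed state is secret under $\|_\lor$ if some component is in a secret state, and under $\|_\land$ if all components are.

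A \emph{trajectory} is a finite path from an initial state. Its \emph{observation} is its sequence of observable events. We write $x\To{u}y$ if some path from $x$ to $y$ has observation $u$.

\subsection{Notions of opacity}

\begin{definition}
A pair $(u,u')$ of observations is a \emph{violation} if there is a state $x$ with $Q^\circ\To{u}x\To{u'}$, and every such $x$ is secret. For $K\in\mathbb N\cup\{\infty\}$, an automaton is \emph{$K$-step opaque} if it has no violation with $|u'|\le K$.
\end{definition}

The cases $K=0$ and $K=\infty$ are current-state and infinite-step opacity. The position of $x$ on the trajectory is called the \emph{cut}.

\subsection{Topologies and their depth}

Throughout, we fix a finite set of \emph{sorts} of components, each with a positive number of \emph{ports}.

\begin{definition}
A \emph{topology} is a finite nonempty set of components. Each component has a sort and attaches its ports to distinct \emph{channels}.

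A \emph{template} consists of a finite set $E$ of events, each observable or unobservable, and of an automaton with secret states for each sort. For a sort with $r$ ports, the alphabet of this automaton is $E\times\{1,\dots,r\}$.

The \emph{instance} of a template on a topology is the composition of one automaton per component, in which $(\sigma,i)$ is renamed to $(\sigma,c)$ if port $i$ is attached to channel $c$. The event $(\sigma,c)$ is observable if and only if $\sigma$ is.
\end{definition}

Local events are events on a channel used by only one component. Two channels are \emph{adjacent} if some component uses both. Paths, subgraphs and connected parts of a topology refer to this graph on the channels. Paths do not repeat channels.

\begin{definition}
A \emph{layout} of a connected topology is a partition of its channels into the nodes of a rooted tree, such that adjacent channels lie in the same node or in two nodes one of which is an ancestor of the other. Its \emph{width} is the largest number of channels in a node. A tree with a single node has height $0$.

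The \emph{depth} of a class $\CC$ of topologies is the least $d$ for which there is a $b$ such that every connected part of every topology in $\CC$ has a layout of height at most $d$ and width at most $b$. It is $\infty$ if there is no such $d$.
\end{definition}

\begin{example}
Consider any number of players, each with a private channel, who all share one further channel. This class has depth one. Now consider any number of houses with any number of players each, where a player uses a private channel, the channel of its house, and one channel common to all houses. This class has depth two. Houses in series, where neighbors share a channel, form a class of infinite depth.
\end{example}

\begin{example}
In the class of players, let an unobservable event on the shared channel select a value in $\{0,\dots,n\}$. Each player then announces, on its private channel, one value that was not selected. It enters a secret state if the selected value was $0$. The instances with fewer than $n$ players are opaque. With $n$ players, the announcements $1,\dots,n$ reveal the secret.
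\end{example}

The following lemma refines the usual relation between paths and tree-depth \cite{NO12}.

\begin{lemma}\label{lem:depth}
A class $\CC$ has finite depth if and only if its paths have bounded length. If $\CC$ has depth $d$ with $1\le d<\infty$, then for every $n\ge2$ some topology in $\CC$ contains, as a subgraph, a subdivision of the complete $n$-ary tree of height $d$.
\end{lemma}

\begin{proof}
Removing the root of a layout of width $b$ splits a path into at most $b+1$ pieces, each inside one subtree. By induction, a layout of height $d$ allows only paths with fewer than $(b+1)^{d+1}$ channels.

Conversely, assume that all paths have at most $\ell$ channels, and fix $n\geq2$. Take a depth-first search tree of a connected part. It has at most $\ell$ levels, and of any two adjacent channels one is an ancestor of the other. Give the leaves rank $0$. If the largest rank among the children of a node is $\rho$, give the node rank $\rho+1$ if at least $n$ children have rank $\rho$, and rank $\rho$ otherwise.

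Each node has fewer than $n$ children of its own rank. Hence contracting the edges between nodes of equal rank gives a layout of width at most $n^\ell$. Its height is at most the rank of the root, which is less than $\ell$. So the depth $d$ is finite, and if $d\ge1$, some root has rank at least $d$. A node of rank $\rho\ge1$ is, or has as a descendant, a node with $n$ children of rank $\rho-1$. By induction, its subtree contains a subdivided complete $n$-ary tree of height $\rho$.
\end{proof}

\section{Opacity verification for all sizes}\label{sec:main}

Let $\Opa_\lor(\CC,K)$ be the following problem: given a template, decide whether its instances on all topologies in $\CC$ are $K$-step opaque under $\|_\lor$. The problem $\Opa_\land(\CC,K)$ is defined in the same way.

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. We write $\exp_j$ for a bound $\exp_j(p(n))$, where $n$ is the input size and $p$ is a polynomial. The class $j$-EXPSPACE consists of the problems decidable in space $\exp_j$, so $0$-EXPSPACE is PSPACE. Hardness refers to polynomial-time reductions.

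\begin{theorem}\label{thm:or}
Let $\CC$ be a nonempty class of topologies, of depth $d$, and let $K\in\mathbb N\cup\{\infty\}$. If $d$ is finite, then $\Opa_\lor(\CC,K)$ is $2d$-EXPSPACE-complete. If $d=\infty$, that is, if $\CC$ contains arbitrarily long paths, then it is undecidable.
\end{theorem}

\begin{theorem}\label{thm:and}
Let $\CC$ be a nonempty class of connected topologies, and let $K\in\mathbb N\cup\{\infty\}$. If the number of channels in $\CC$ is bounded, then $\Opa_\land(\CC,K)$ is PSPACE-complete. Otherwise it is undecidable.
\end{theorem}

The procedure behind Theorem~\ref{thm:or} has four steps.
\begin{enumerate}
\item The class is replaced by finitely many \emph{patterns} of nested replication (Proposition~\ref{prop:patterns}). This step does not depend on the template.
\item Opacity of all expansions of a pattern is transformed to language inclusion problems, called \emph{schemes} (Proposition~\ref{prop:scheme}).
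\item The levels of a scheme are eliminated one at a time (Theorem~\ref{thm:elim}).
\item One finite automaton remains for each scheme, and it is searched for an accepting state (Theorem~\ref{thm:upper}).
\end{enumerate}
Step 1 is not effective for an arbitrary class. The other steps are effective, so a family given by patterns can be verified automatically.

Two simplifications are used below. First, two components of the same sort, attached to the same channels in the same way, can be replaced by one. They see the same events and can always behave alike, so the violations are unchanged under both $\|_\lor$ and $\|_\land$. Second, under $\|_\lor$ an instance is $K$-step opaque if and only if each connected part is. Indeed, a violation in one part remains a violation when the other parts stay idle, and non-secret explanations for the parts can be interleaved.

\section{From topologies to language inclusion}\label{sec:patterns}

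In this section and the next, composition is by $\|_\lor$, and $\CC$ has finite depth $d\ge1$. By the simplifications above, we may assume that its topologies are connected and have no duplicate components.

\subsection{Patterns}

Choose for each topology a layout of height at most $d$ and width at most $b$, and number the channels in each node. The channels of a component lie on one branch. Assign the component to the deepest node containing one of them, and describe it by its sort and by the depth and number of each of its channels. Label each node by its number of channels and the set of descriptions assigned to it. This turns $\CC$ into a set $\mathcal T$ of trees over a finite set of labels.

Given a template, such a labeled tree defines a system as follows. Each node \emph{owns} the events on its channels. Its automaton is the composition of the components assigned to it, with self-loops on all other events owned by the node or its ancestors. This automaton has polynomial size, since a label lists boundedly many components. An event is then executed jointly by its owner and all descendants of the owner. For a tree in $\mathcal T$, this system is the original instance. The definition also applies after subtrees have been deleted or replicated.

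\begin{definition}
A \emph{pattern} is a finite labeled rooted tree in which some non-root nodes are \emph{starred}. An \emph{expansion} of a pattern has the same root label. Below the root it has one expansion of each unstarred child, and any finite number, possibly zero, of expansions of each starred child.
\end{definition}

We use the following facts; see \cite[Sections 2 and 4.4]{GHKNS19}. If $X$ is a well-quasi-order, then so is $X^*$ under subsequence embedding (Higman's lemma). Moreover, every downward-closed subset of $X^*$ is a finite union of finite concatenations of sets of the forms $D^*$ and $D\cup\{\varepsilon\}$, with $D\subseteq X$ downward closed.

\begin{proposition}\label{prop:patterns}
For each $K$ there are finitely many patterns of height at most $d$ such that, for every template, all trees in $\mathcal T$ are $K$-step opaque if and only if all expansions of these patterns are.
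\end{proposition}

\begin{proof}
Let $J=K+1$ if $K$ is finite, and $J=1$ otherwise. The \emph{profile} of a node consists of its label and, for each profile, the number of its children with that profile, truncated at $J$. Since the height is bounded, there are finitely many profiles. Relabel the nodes of the trees in $\mathcal T$ by their profiles, and let $\mathcal D$ be the set of trees obtained from them by deleting subtrees. Call a tree \emph{exact} if, at every node, the truncated counts of the labels of the children are those recorded in the label of the node. The trees in $\mathcal T$ are exact.

\emph{If an exact tree in $\mathcal D$ is not $K$-step opaque, then neither is some tree in $\mathcal T$.} Let the exact tree $T$ be obtained from $T'\in\mathcal T$ by deleting subtrees. Fix a trajectory of $T$ that produces a violation, with at most $K$ observable events after the cut.

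Consider a node $v\in T'\setminus T$ whose parent is in $T$. Both trees are exact, so the parent has at least $J$ children in $T$ with the label of $v$. Choose one of them, $v^*$. If $K$ is finite, choose it so that its subtree owns no observable event after the cut. By exactness, the subtree of $T'$ at $v$ can be mapped into the subtree of $T$ at $v^*$, preserving labels and parents. Together with the identity on $T$, these maps form a map $f\colon T'\to T$.

In the trajectory, replace each event owned by a node $x$ by the sequence of the corresponding events of all nodes in $f^{-1}(x)$. Every node $x'$ of $T'$ now sees exactly what $f(x')$ saw, and can make the same moves. This gives a trajectory of $T'$. For finite $K$ it has no additional observable event after the cut. If its observation had an explanation that is non-secret at the cut, the restriction of that explanation to $T$ would explain the original observation. Hence $T'$ is not $K$-step opaque.

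\emph{The set $\mathcal D$ is the set of expansions of finitely many patterns.} We show this, by induction on the height, for every set of trees closed under deleting subtrees. Trees of smaller height are well-quasi-ordered by deletion of subtrees, by repeated use of Higman's lemma. For each root label, the permitted sequences of child subtrees form a downward-closed set. Decompose this set as above, and describe each set $D$ that occurs by finitely many patterns. A factor $D^*$ contributes all these patterns as starred children. A factor $D\cup\{\varepsilon\}$ contributes one of them as an unstarred child, or nothing, which is a finite choice.

\emph{The exact expansions of a pattern are the expansions of finitely many patterns.} By induction this holds for each child of the root. For an unstarred child, choose one of the resulting patterns. For a starred child, choose for each resulting pattern either fewer than $J$ unstarred copies, or $J$ unstarred copies and a starred one. These choices determine the truncated counts at the root. Keep the choices for which the counts agree with the root label.

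Thus finitely many patterns describe the exact trees in $\mathcal D$. These trees include $\mathcal T$, and the first claim completes the proof.
\end{proof}

\subsection{Opacity to language inclusion}

\begin{definition}
A \emph{scheme} consists of a finite rooted tree of \emph{kinds}, of height at most $d$, and of pairwise disjoint alphabets $O_0,\dots,O_d$ of \emph{visible} letters and $H_0,\dots,H_d$ of \emph{hidden} letters. We write $O_{<k}$, $O_{\le k}$, $H_{<k}$, $H_{\le k}$ for the corresponding unions. Each kind $\kappa$ of depth $k$ has two nondeterministic automata with accepting states: $A_\kappa$ over $O_{\le k}$, and $B_\kappa$ over $O_{\le k}\cup H_{\le k}$.
\end{definition}

Let $\kappa$ have depth $k$. A \emph{$\kappa$-tree} $U$ is a finite rooted tree with a kind at each node. The root has kind $\kappa$, and a node of kind $\lambda$ has any number of children of each child kind of $\lambda$. The \emph{outer letters} of $U$ are those of $O_{<k}\cup H_{<k}$. Its \emph{own events} are the pairs $(a,v)$, where $v$ is a node whose kind has depth $i$ and $a\in O_i\cup H_i$. An event $(a,v)$ of the root is identified with $a$.

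The \emph{view} of a word at a node $v$ keeps the outer letters and the events of $v$ and its ancestors, and drops the names of the nodes.
\begin{itemize}
\item A \emph{run} of $U$ is a word without hidden letters whose view at each node, of kind $\lambda$, is accepted by $A_\lambda$.
\item An \emph{alibi} of $U$ is a word whose view at each node, of kind $\lambda$, is accepted by $B_\lambda$.
\item $L_U$ is the set of words obtained from alibis by erasing the own hidden events of $U$.
\end{itemize}
The scheme is \emph{valid} if, for the root kind $\kappa$ and every $\kappa$-tree $U$, every run of $U$ belongs to $L_U$.

\begin{proposition}\label{prop:scheme}
Fix a pattern of height at most $d$, and fix $K$. From a template one can compute, in polynomial time, finitely many schemes that are all valid if and only if all expansions of the pattern are $K$-step opaque.
\end{proposition}

\begin{proof}
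An unstarred node can be merged into its parent. We unite their events, compose their automata, and add self-loops on the new events in the descendants. This does not change the systems defined by the expansions. When all unstarred nodes have been merged, the remaining nodes are the kinds. Let $G_\kappa$ be the automaton of kind $\kappa$.

Assume first that $K=\infty$. We mark the cut by a new letter, as is usual in transformations between notions of opacity (cf.\ \cite{BM21}). Let $O_k$ contain all events owned by kinds of depth $k$, observable or not, and add a letter $\#$ to $O_0$. Let $H_k$ contain a copy $\hat\sigma$ of each unobservable $\sigma\in O_k$. Treat $\tau$ as an empty move, to be removed in the standard way.
\begin{itemize}
\item $A_\kappa$ is $G_\kappa$ with all states accepting and with self-loops on $\#$. At the root it also requires exactly one $\#$.
\item $B_\kappa$ is $G_\kappa$ with all states accepting and with each unobservable $\sigma$ renamed to $\hat\sigma$. It has self-loops on the original unobservable events at all states, and self-loops on $\#$ at the non-secret states only.
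\end{itemize}
A run is then the event sequence of a trajectory with a cut. An alibi ignores the unobservable events of the run and inserts its own. So the run belongs to $L_U$ exactly when some trajectory has the same observations before and after the cut, and is non-secret at the cut. Hence validity is equivalent to infinite-step opacity of all expansions.

Now let $K$ be finite. To \emph{unroll} a starred node is to add an unstarred copy of it, with its subtree, as a sibling. This produces no new expansions. In a violation, the owners of the observable events after the cut and their ancestors include at most $Kd$ non-root nodes. After at most $Kd$ unrollings, all of these nodes are joined to the root by unstarred nodes, and so are merged into the root. Apply the construction above to each of the finitely many patterns obtained by at most $Kd$ unrollings. In addition, let $A_\kappa$ allow at most $K$ own observable events after $\#$ if $\kappa$ is the root, and none otherwise. Every violation with $|u'|\le K$ is represented in one of these schemes, and no other violation is.
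\end{proof}

\section{Compositional verification of schemes}\label{sec:elim}

We first show that the effect of outer hidden letters on a subsystem can be described independently of the size of the subsystem. We then define plans, and use them to eliminate one level at a time.

\subsection{Abstraction of hidden strings}

\begin{lemma}\label{lem:monoid}
For $0\le k\le d$ there is a computable morphism $\mu_k$ from $H_{<k}^*$ onto a finite monoid $M_k$, with $|M_k|\le\exp_{d-k+1}$, that has the following property. If $U$ is a $\kappa$-tree with $\kappa$ of depth $k$, then membership in $L_U$ is preserved when a factor $g\in H_{<k}^*$ is replaced by $g'$ with $\mu_k(g')=\mu_k(g)$.
\end{lemma}

\begin{proof}
Let $R_U(g)$ be the relation on the states of the composed $B$-automata of $U$ that is induced by reading $g$, interleaved with any own hidden events of $U$. It suffices that $\mu_k(g)$ determine $R_U(g)$ for all such $U$.

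For $k=d$ the trees are single nodes. Let $\mu_d(g)$ be the tuple of the relations $R_U(g)$, one for each kind of depth $d$.

For $k<d$, let $\delta_\kappa(h)$ be the transition relation of $B_\kappa$ on a word $h$. Let $\delta(h)$ be the tuple of these relations over the kinds of depth $k$, and put
\[
\mu_k(g)=\{(\delta(h),\mu_{k+1}(h)) : h\in H_{\le k}^*\text{ and erasing $H_k$ from $h$ gives $g$}\}.
\]
This map is multiplicative for the elementwise product of sets, and we let $M_k$ be its image. If $U$ has child subtrees $U_c$, then $R_U(g)$ is the union, over the same words $h$, of $\delta_\kappa(h)\times\prod_c R_{U_c}(h)$. By induction it is determined by $\mu_k(g)$.

Each level adds one exponential to the size. The monoids are computed by closing the images of the letters under products, in time polynomial in the stated bounds.
\end{proof}

\subsection{Plans}

\begin{definition}
A \emph{policy} of depth $k$ is a triple $\theta=(p,C,s)$, with $p,s\in M_k$ and $C\subseteq M_k\times M_k$, such that
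\begin{equation}\label{eq:absorb}
p\,l\,r=p\quad\text{and}\quad r'\,l\,r=r'\qquad\text{for all }(l,r),(l',r')\in C.
\end{equation}
A \emph{plan} of depth $k$ is a word $\Theta=\theta_0a_1\theta_1\cdots a_m\theta_m$, where the $\theta_j=(p_j,C_j,s_j)$ are policies and $a_j\in O_{<k}$.
\end{definition}

Consider a word made of letters of $O_{<k}\cup H_{<k}$ and of further symbols, called \emph{items}. Assume that its letters in $O_{<k}$ are $a_1,\dots,a_m$. They divide the word into \emph{phases} $0,\dots,m$. The word \emph{conforms} to $\Theta$ if each phase $j$ can be written as
\begin{equation}\label{eq:phase}
x\;(g_1\,o_1\,g'_1)\cdots(g_n\,o_n\,g'_n)\;x',\qquad n\ge0,
\end{equation}
where the $o_i$ are items, the other factors are in $H_{<k}^*$, and
\[
\mu_k(x)=p_j,\qquad (\mu_k(g_i),\mu_k(g'_i))\in C_j,\qquad \mu_k(x')=s_j .
\]
Thus a policy fixes how a phase begins and ends, and offers a set of hidden contexts, one of which is wrapped around each item. By \eqref{eq:absorb}, a context without its item is absorbed by the preceding factor. In particular, \emph{deleting an item preserves conformance}.

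\begin{definition}
Let $\kappa$ and $\Theta$ have depth $k$. Let $z$ be a run of a $\kappa$-tree $U$ whose outer letters are $a_1,\dots,a_m$. Then $z$ is \emph{covered under $\Theta$} if it is obtained by erasing $H_{<k}$ from a word of $L_U$ that conforms to $\Theta$, the own visible events being the items. We let $\Bad_\kappa$ be the set of plans under which some such run, of some $\kappa$-tree, is not covered.
\end{definition}

At the root there are no outer letters and $M_0=\{1\}$. The scheme is therefore valid if and only if the one-letter plan $\Theta_0=(1,\{(1,1)\},1)$ is not in $\Bad_\kappa$ for the root kind $\kappa$.

\subsection{Eliminating one level}

Fix a kind $\kappa$ and a plan $\Theta$, both of depth $k<d$. Let $\bullet$ be a new symbol, which stands for a visible event of a proper descendant. A \emph{skeleton} is a word over $O_{\le k}\cup H_{\le k}\cup\{\bullet\}$ such that
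\begin{itemize}
\item erasing $\bullet$ gives a word accepted by $B_\kappa$, and
\item erasing $H_k$ gives a word that conforms to $\Theta$, with $\bullet$ and the letters of $O_k$ as items.
\end{itemize}
Deleting an occurrence of $\bullet$ from a skeleton gives a skeleton.

The skeletons are accepted by an automaton $S_\Theta$ with empty moves. Its states are pairs $(j,q)$, where $j$ is the current phase of $\Theta$. The entry $q$ records the state of $B_\kappa$, which of the four forms of factor in \eqref{eq:phase} is being read, the image of the part of that factor already read, and the image of the last $g_i$. So $q$ ranges over a set $Q$ that does not depend on $\Theta$, and $|Q|$ is at most a polynomial times $|M_k|^2$. The moves out of $(j,q)$ depend on $\Theta$ only through $\theta_j$ and $a_{j+1}$.

For a word $g$ over $H_{\le k}\cup\{\bullet\}$, let $[g]\in M_{k+1}$ be the image under $\mu_{k+1}$ of $g$ with $\bullet$ erased. A policy $(p,C,s)$ of depth $k+1$ \emph{links} a state $\xi$ of $S_\Theta$ to a state $\xi'$ if there are a state $\xi^*$ and paths, labeled over $H_{\le k}\cup\{\bullet\}$, as follows:
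\begin{itemize}
\item a path from $\xi$ to $\xi^*$ with a label $x$ such that $[x]=p$;
\item for each $(l,r)\in C$, a loop at $\xi^*$ with a label $g\bullet g'$ such that $[g]=l$ and $[g']=r$;
\item a path from $\xi^*$ to $\xi'$ with a label $x'$ such that $[x']=s$.
\end{itemize}
Let $w=b_1\cdots b_n\in O_{\le k}^*$. A plan $\theta'_0b_1\theta'_1\cdots b_n\theta'_n$ of depth $k+1$ is \emph{admissible for $(\Theta,w)$} if there are states $\xi_i,\xi_i'$ of $S_\Theta$ such that $\xi_0$ is initial, $\xi'_n$ is accepting, each $\theta'_i$ links $\xi_i$ to $\xi'_i$, and $S_\Theta$ moves from $\xi'_{i-1}$ to $\xi_i$ on $b_i$.

\begin{theorem}\label{thm:elim}
Let $w$ be accepted by $A_\kappa$, and let its letters in $O_{<k}$ be those of $\Theta$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every run of every $\kappa$-tree whose view at the root is $w$ is covered under $\Theta$.
\item[(b)] Some plan admissible for $(\Theta,w)$ lies outside $\Bad_\lambda$ for every child kind $\lambda$ of $\kappa$.
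\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, phases are those delimited by the letters of $w$.

\emph{(b) implies (a).} Let $\Theta'$ be a plan as in (b). Let $z$ be a run of a $\kappa$-tree $U$ with view $w$ at the root. For each child subtree $U_c$, the restriction of $z$ to $U_c$ is covered under $\Theta'$, by a word $y_c\in L_{U_c}$. The factorizations \eqref{eq:phase} of these words assign a context $(l_o,r_o)$ to each occurrence $o$ of an event of a non-root node in $z$.

Consider a phase with policy $(p,C,s)$, in which these occurrences are $o_1,\dots,o_t$ in this order. Follow the link of this phase to $\xi^*$, take the loops for $(l_{o_1},r_{o_1}),\dots,(l_{o_t},r_{o_t})$, and leave $\xi^*$ along the link. Doing so in every phase gives a skeleton. Replace the distinguished $\bullet$ of the $i$-th loop by $o_i$, and delete all other occurrences of $\bullet$. Call the result $y$. Its view at the root is accepted by $B_\kappa$. After $H_k$ is erased, it conforms to $\Theta$ and its visible part is $z$.

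Now restrict $y$ to the outer letters and own events of one subtree $U_c$. The contexts of the other subtrees remain, without their items. Between two consecutive own events $o,o'$ in a phase, the hidden string therefore has an image of the form
\[
r_o\,(l_1r_1)\cdots(l_ir_i)\,l_{o'}=r_o\,l_{o'},
\]
by \eqref{eq:absorb}. In the same way, the image is $p\,l_o$ before the first own event of the phase, $r_o\,s$ after the last, and $ps$ if there is none. These are the images of the corresponding factors of $y_c$. By Lemma~\ref{lem:monoid}, the restriction belongs to $L_{U_c}$.

So the hidden events of $U_c$ can be inserted into $y$ in such a way that all nodes of $U_c$ accept. No node outside $U_c$ sees them, so this can be done for all $c$ at once. The result is an alibi of $U$, and it shows that $z$ is covered under $\Theta$.

\emph{(a) implies (b).} Assume that (a) holds and (b) fails. There are finitely many plans $\Theta'$ admissible for $(\Theta,w)$. For each of them, choose a tree $U_{\Theta'}$ of some child kind, and a run $z_{\Theta'}$ of this tree with outer letters $w$ that is not covered under $\Theta'$. Let $L\ge0$ bound the number of own events in these runs. By Ramsey's theorem, choose $N$ such that every coloring of the pairs from $\{0,\dots,N\}$ with $|Q|^2|M_{k+1}|$ colors has a monochromatic set of $2L+3$ elements.

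A \emph{placement} of $z_{\Theta'}$ gives its own events numbers in $\{1,\dots,N\}$, strictly increasing within each phase. Let $U$ be the $\kappa$-tree with one copy of $U_{\Theta'}$ for each $\Theta'$ and each placement of $z_{\Theta'}$. Define a word $z$ with view $w$ at the root as follows. Each phase consists of $N$ consecutive \emph{segments}, and segment $i$ lists, in any order, the events of that phase that have number $i$ in the various copies. Each copy sees its own $z_{\Theta'}$, so $z$ is a run of $U$.

By (a), some alibi $y$ of $U$ shows that $z$ is covered under $\Theta$. Erase from $y$ the hidden events of the non-root nodes, and replace their visible events by $\bullet$. This gives a skeleton. Fix an accepting path of $S_\Theta$ for it.

Consider one phase. Choose successive points $0,\dots,N$ on the path within this phase, so that segment $i$ is read between points $i-1$ and $i$. Color a pair $i<i'$ by the states at the two points and by $[g]$, where $g$ is read between them. Let $c_0<\dots<c_{2L+2}$ be monochromatic. All these points carry the same state $\xi^*$. All the words between two of them have the same image $e$, and $ee=e$.

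Let $p$ be the image of the part of the phase before $c_1$, and let $s$ be the image of the part after $c_1$. Let $C$ consist of the pairs $(l,r)$ with
\[
lr=e\qquad\text{and}\qquad re=r
\]
for which there is a loop at $\xi^*$ with a label $g\bullet g'$, where $[g]=l$ and $[g']=r$. The part before $c_1$ ends with the part between $c_0$ and $c_1$, so $pe=p$. Hence $(p,C,s)$ satisfies \eqref{eq:absorb}, and it links the first state of the phase to the last. These policies, one for each phase, form an admissible plan $\Theta'$.

Now $U$ contains a copy of $U_{\Theta'}$ in which, in every phase, the $i$-th own event has the number $c_{2i}$ of that phase. This event is read between the points $c_{2i-1}$ and $c_{2i}$. The path from $c_{2i-1}$ to $c_{2i+1}$ is a loop at $\xi^*$ with a label $g\bullet g'$, where the displayed $\bullet$ is this event. We have $[g][g']=e$. We also have $[g']e=[g']$, because $g'$ ends with the part between $c_{2i}$ and $c_{2i+1}$. Thus $([g],[g'])\in C$.

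If the copy has $t\le L$ own events in the phase, the rest of the phase begins at $c_{2t+1}$. Its image is $e$ times the image of the part after $c_{2L+2}$, and this product is $s$. Consequently, the restriction of $y$ to the outer letters and own visible events of this copy conforms to $\Theta'$. It also belongs to $L_{U_{\Theta'}}$. So $z_{\Theta'}$ is covered under $\Theta'$, a contradiction.
\end{proof}

\subsection{Transformation to a finite automaton}

\begin{theorem}\label{thm:upper}
Let $d\ge1$ be fixed. For each kind $\kappa$ of depth $k=d-h$, one can compute a nondeterministic automaton with $\exp_{2h+1}$ states that accepts $\Bad_\kappa$. Validity of schemes of height at most $d$ is in $2d$-EXPSPACE.
\end{theorem}

\begin{proof}
Let $h=0$. A $\kappa$-tree is a single node, and each element of $M_d$ determines a relation on the states of $B_\kappa$. Under a policy $(p,C,s)$, a letter $o\in O_d$ acts by the union, over $(l,r)\in C$, of the composite relations $l\,\delta_\kappa(o)\,r$. The automaton reads a plan and guesses the own events of a run. It stores a state of $A_\kappa$, the set of reachable states of $B_\kappa$, the relation $s$, and the relations for the letters $o$. It applies $p$ at the start and $s$ at the end of each phase. It accepts if $A_\kappa$ accepts and the set contains no accepting state. This takes $\exp_1$ states.

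Let $h\ge1$. Determinize and complement the automata for the child kinds, and form their product $D$. By induction, $D$ has $\exp_{2h}$ states. By Theorem~\ref{thm:elim}, $\Theta\in\Bad_\kappa$ if and only if $A_\kappa$ accepts some $w$, with the outer letters of $\Theta$, such that $D$ accepts no plan admissible for $(\Theta,w)$.

The automaton for $\Bad_\kappa$ reads $\Theta$ and guesses the letters of $w$ in $O_k$. It stores the current policy of $\Theta$, a state of $A_\kappa$, and a subset of $Q\times D$. The subset consists of the pairs reachable by links and by the letters of $w$ read so far. It is updated by trying all policies of depth $k+1$. Whether such a policy links two states is decided by reachability in the product of $S_\Theta$, restricted to the current phase, with $M_{k+1}$. The automaton accepts if $A_\kappa$ accepts and no final link leads to a pair that is accepting in both $S_\Theta$ and $D$.

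By Lemma~\ref{lem:monoid}, $|Q|\le\exp_{h+1}\le\exp_{2h}$, and there are at most $\exp_{h+2}\le\exp_{2h+1}$ policies of depth $k$. The current policy is read from the input and takes no part in the subset construction. So there are $\exp_{2h+1}$ states.

For the root kind, all the data used above, including $D$ and its alphabet, can be built explicitly in time $\exp_{2d}$. A state of the root automaton has $\exp_{2d}$ bits. Whether this automaton accepts $\Theta_0$ is therefore decided by a nondeterministic search in space $\exp_{2d}$, and Savitch's theorem applies.
\end{proof}

The last step can be cast as nonblocking verification, by the $\psi$-transformation of \cite{ML19}. Restrict the root automaton to the input $\Theta_0$, mark all its states, and add a $\psi$-transition from each accepting state to a new blocking state. The result is nonblocking if and only if the scheme is valid.

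Propositions~\ref{prop:patterns} and~\ref{prop:scheme} and Theorem~\ref{thm:upper} give the upper bound of Theorem~\ref{thm:or} for $d\ge1$. If $d=0$, there are finitely many connected parts, up to duplicates and renaming, and each instance on such a part has polynomial size. Marking the cut turns its $K$-step opacity into an inclusion between nondeterministic automata, which is in PSPACE.

\section{Lower bounds}\label{sec:lower}

The reductions must work for an arbitrary class, whose topologies may have many channels and connections besides those we need. We therefore let the observation select a subgraph. In each reduction, either some instance has a violation with $u'=\varepsilon$, or every observation of every instance has an explanation that visits no secret state. Hence the reductions apply to all $K$ at once.

\subsection{Selecting a subgraph}\label{sec:wiring}

Let $E'$ be a set of \emph{working} events. For each \emph{role} $\rho$ in a fixed finite set, let $W_\rho$ be a deterministic automaton that reads working events on two channels $x$ and $y$. Add observable \emph{set-up} events $\mathit{open}_\rho$, $\mathit{ping}$ and $\mathit{close}$.

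Each component runs one monitor for each role $\rho$ and each ordered pair $(x,y)$ of its channels. The monitor sees the events on $x$ and $y$, and forbids set-up events once it has seen a working event. It becomes \emph{active} if it sees
\[
(\mathit{open}_\rho,x)\,(\mathit{ping},y)\,(\mathit{close},x)
\]
consecutively. An active monitor runs $W_\rho$ on the working events, and we call $(x,y)$ an \emph{arc} with role $\rho$. An inactive monitor allows all working events and is non-secret. A component is secret if one of its monitors is. Components with one port allow all events and are non-secret.

The number of monitors per component is bounded, so the template has polynomial size. It has three properties.
\begin{enumerate}
\item The arcs are determined by the observation, and each arc reads all working events on its two channels.
\item Any set of arcs between adjacent channels can be selected, by executing the three set-up events for each arc in turn.
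\item If working events in a trajectory are replaced by other working events on the same channels, only the arcs are affected.
\end{enumerate}

\subsection{Unbounded paths}\label{sec:paths}

We use the halting problem for deterministic Turing machines $\mathcal M$ that start on a blank tape and never move left of the starting cell. Write configurations over an alphabet $\Lambda$, in which \emph{head letters} carry a state and \emph{halting letters} carry a halting state. Let $\gamma\colon\Lambda^3\to\Lambda$ give the next content of a cell from the contents of the cell and its two neighbors.

For a word $\beta=\beta_0\beta_1\cdots$, define $F(\beta)$, of the same length, by
\[
F(\beta)_i=\gamma(\beta_{i-2},\beta_{i-1},\beta_i),
\]
with blanks at negative positions. The map $F$ is computed letter by letter with finite memory, and it commutes with taking prefixes. Let $\alpha$ be the initial configuration, as an infinite word. As long as $\mathcal M$ has not halted, $F^i(\alpha)$ is its $i$-th configuration shifted by $i$ places. In particular, the head letter of $F^i(\alpha)$ is at a position between $i$ and $2i$.

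\begin{proposition}\label{prop:undec}
If $\CC$ contains arbitrarily long paths, then $\Opa_\lor(\CC,K)$ is undecidable.
\end{proposition}

\begin{proof}
The working events are two unobservable bits and the observable letters of $\Lambda$. Each $W_\rho$ first reads one bit $b_x$ on $x$ and one bit $b_y$ on $y$, in either order, and afterwards only letters. There are three roles.
\begin{itemize}
\item \emph{First} requires $b_y=1$, and requires the letters on $y$ to form a prefix of $\alpha$.
\item \emph{Middle} requires $b_x\le b_y$. It reads letters on $x$ and $y$ alternately, starting with $x$, and requires those on $y$ to follow the image under $F$ of those on $x$.
\item \emph{Last} allows all letters. It becomes secret if $b_x=1$ and a halting letter occurs on $x$.
\end{itemize}
No other state is secret.

Assume that $\mathcal M$ halts after $n$ steps. Take a path $c_{-1},c_0,\dots,c_{n+1}$, and select its edges as arcs with the roles First, Middle, \dots, Middle, Last. Set all bits to $1$. Let $c_0,\dots,c_n$ emit, in rounds, the letters of $\alpha,F(\alpha),\dots,F^n(\alpha)$, until $c_n$ emits a halting letter. In every explanation of this observation, the bits of $c_0,\dots,c_n$ are $1$. So the last arc is secret, and we have a violation.

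Assume that $\mathcal M$ does not halt, and take any trajectory of any instance. Let $Z$ be the set of channels reachable by Middle arcs from the second channel of a First arc. By induction, the letters on each channel of $Z$ form a prefix of some $F^i(\alpha)$, so none is a halting letter. Change the bits on the channels in $Z$ to $1$, and all other bits to $0$. All requirements still hold, the observation is the same, and no secret state is visited.
\end{proof}

\subsection{Finite depth}

\begin{proposition}\label{prop:hard}
If $\CC$ is nonempty and has finite depth $d$, then $\Opa_\lor(\CC,K)$ is $2d$-EXPSPACE-hard.
\end{proposition}

\begin{proof}
For $d=0$, reduce from universality of a complete nondeterministic automaton. Each component runs a copy of this automaton on each port, on observable letters, until an observable end marker occurs there. The copy then stops, and it is secret if its state is rejecting. A violation exists if and only if some word is not accepted.

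Let $d\ge1$, and let all paths in $\CC$ have at most $\ell$ channels. By Lemma~\ref{lem:alt} in the Appendix, it is $2d$-EXPSPACE-hard to decide, for a deterministic automaton $\mathcal A$ over $X^{d+1}\times Y^{d+1}$, whether for all $m\ge1$
\begin{equation}\label{eq:alt}
\forall w_0\in X^m\ \exists h_0\in Y^m\ \cdots\ \forall w_d\in X^m\ \exists h_d\in Y^m:\quad \mathcal A\text{ accepts }(w_0,\dots,w_d,h_0,\dots,h_d).
\end{equation}
Here the words are read in parallel. We may assume that $|X|\ge2$ and that $\mathcal A$ is complete and accepts the empty word.

The unobservable working events are the tuples in $Y^{d+1}$. The observable ones are the tuples in $X^{d+1}$ and a symbol $\$$. A \emph{round} on a channel is an unobservable event followed by an observable one. The roles are $0,\dots,d-1$. The automaton $W_j$ requires the following:
\begin{itemize}
\item $x$ and $y$ perform complete rounds alternately, starting with $x$;
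\item in corresponding rounds, the unobservable tuples agree in coordinates $0,\dots,j$;
\item in corresponding rounds, the observable events are both $\$$, or are tuples that agree in coordinates $0,\dots,j$;
\item after a round with $\$$, all rounds have $\$$.
\end{itemize}
It feeds $\mathcal A$ with the rounds of $y$ that precede the first round with $\$$. The arc is \emph{finished} once $y$ has completed $\ell$ rounds with $\$$. It is secret if it is finished and $\mathcal A$ rejects.

Assume that \eqref{eq:alt} holds for all $m$. Then there are functions $h_i=f_i(w_0,\dots,w_i)$ that make $\mathcal A$ accept. Take any trajectory of any instance, and consider a connected part of the undirected graph formed by the arcs. If none of its arcs finishes, it visits no secret state.

Otherwise, one of its channels completes $m+\ell$ rounds, with the first $\$$ in round $m+1$. The numbers of completed rounds at the two ends of an arc differ by at most one, and distances in the part are less than $\ell$. Hence every channel $c$ of the part completes round $m+1$, and has its first $\$$ there. So $c$ carries observable words $w^c_0,\dots,w^c_d\in X^m$. Replace its unobservable tuples in the first $m$ rounds by those that spell the words $f_i(w^c_0,\dots,w^c_i)$, and all later ones by a fixed tuple. At the two ends of an arc with role $j$, the observable words agree up to index $j$, and therefore so do the new unobservable words. We obtain a trajectory with the same observation, in which $\mathcal A$ accepts on every finished arc. Treating all parts in this way gives an explanation that visits no secret state.

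Now assume that \eqref{eq:alt} fails for some $m$. Fix a winning strategy for the universal quantifiers, with first move $w_0$. By Lemma~\ref{lem:depth}, some topology in $\CC$ contains a subdivided complete $|X|^m$-ary tree of height $d$. Index the vertices at level $j$ of the tree before subdivision by the sequences $(w_0,w_1,\dots,w_j)$, with $w_1,\dots,w_j\in X^m$, so that the children of a vertex extend its sequence.

Select the edges on the path from a vertex at level $j$ to a child as downward arcs with role $j$. Each vertex carries its sequence, padded arbitrarily to $d+1$ words, and the inner channels of a path carry the same words as the child. Execute $m$ rounds with these words and then $\ell$ rounds with $\$$. Each round is executed from the root downwards, with a constant unobservable tuple.

Consider any explanation of this observation. The root carries some unobservable word $h_0$ in coordinate $0$. Go to the child whose $w_1$ is the reply of the strategy. This child carries the same $h_0$, and some $h_1$ in coordinate $1$. Continuing in this way, we reach a leaf whose words $w_0,h_0,\dots,w_d,h_d$ form a play that follows the strategy. Then $\mathcal A$ rejects, and the arc entering this leaf is secret. So the observation is a violation.
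\end{proof}

Together with Lemma~\ref{lem:depth}, Propositions~\ref{prop:undec} and~\ref{prop:hard} complete the proof of Theorem~\ref{thm:or}.

\section{Conjunctive secrets}\label{sec:and}

Under $\|_\lor$, an explanation must make every component non-secret, so it remains an explanation when subtrees are deleted. Under $\|_\land$ this fails, since the only non-secret component may be deleted. The difference is enough to lose decidability.

\begin{proof}[Proof of Theorem~\ref{thm:and}:]
If the number of channels is bounded, there are finitely many topologies up to duplicates and renaming. Membership in PSPACE follows as in the case $d=0$ above. For hardness, use the reduction for $d=0$ in Proposition~\ref{prop:hard}. Let a component be secret when all its copies are, and run the rejected word on every channel.

Assume that the number of channels is unbounded. Let $\mathcal M$, $\Lambda$, $F$ and $\alpha$ be as in Section~\ref{sec:paths}, and write $\beta[m]$ for the prefix of length $m$ of $\beta$. The events are an unobservable copy of $\Lambda$, an observable copy of $\Lambda$, and an observable $\$$.

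Each component works in rounds. In a round it first reads one unobservable letter on each port, all of them equal, and then one observable letter on each port. The order within each half of the round is arbitrary. After $m\ge1$ rounds it has read one unobservable word $h\in\Lambda^m$, and an observable word $\beta\in\Lambda^m$ on each port. It may then read $\$$ once on each port and stop, but it blocks $\$$ on a port with $\beta=h$. It is secret if it has stopped, $h\ne\alpha[m]$, and for each of its ports
\begin{itemize}
\item $\beta$ contains a head letter, and
\item $\beta$ contains a halting letter or $h\ne F(\beta)$.
\end{itemize}
A finite automaton can check all these conditions.

In a secret state of the instance, all components have stopped. Hence every violation has $u'=\varepsilon$. By connectedness, $m$ and $h$ are then the same on all channels. Let $B\subseteq\Lambda^m$ be the set of observable words on the channels. The explanations of the observation carry exactly the unobservable words $h\in\Lambda^m\setminus B$. So the observation is a violation if and only if
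\begin{enumerate}
\item every word in $B$ contains a head letter,
\item $\alpha[m]\in B$, and
\item $F(\beta)\in B$ for every $\beta\in B$ without a halting letter.
\end{enumerate}

If $\mathcal M$ halts after $n$ steps, then $B=\{F^i(\alpha)[2n+1]:0\le i\le n\}$ satisfies these conditions. It can be emitted on any topology with more than $n$ channels, with the blank word as $h$. If $\mathcal M$ does not halt, conditions 2 and 3 give $F^m(\alpha)[m]\in B$. This word has no head letter, contrary to condition 1. Thus some instance has a violation if and only if $\mathcal M$ halts.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have classified the verification of opacity for all sizes, for modular systems that may share unobservable events and whose observable events identify their channels. Under $\|_\lor$, a single parameter of the class of topologies determines the complexity, for current-state, $K$-step and infinite-step opacity alike. Each level of nested replication costs exactly two exponentials, and unbounded paths make the problem undecidable. Under $\|_\land$, every class of connected topologies with unboundedly many channels is undecidable.

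Theorem~\ref{thm:upper} is not specific to opacity. It decides trace inclusion for systems built by nested replication, with hiding in the specification.

We have not implemented the procedure, and the lower bounds rule out good worst-case behavior. It remains to be seen whether abstraction of the components, as in \cite{ML19}, keeps the monoids and the sets of plans small on practical models. Enforcing opacity for all sizes is another question for future work.

\appendix
\section*{Appendix}

The following lemma is an instance of the nested-counter technique of \cite{Sto74}. We include a proof because the exact number of alternations matters.

\begin{lemma}\label{lem:alt}
For fixed $d\ge1$, it is $2d$-EXPSPACE-hard to decide, given a deterministic automaton $\mathcal A$, whether \eqref{eq:alt} holds for all $m\ge1$.
\end{lemma}

\begin{proof}
Let $j=2d$. Fix a deterministic machine that uses $\exp_j(n)$ cells, where $n$ is polynomial in the length of its input. Each letter of a configuration is determined by three neighboring letters of the preceding configuration.

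A \emph{$0$-list} is a sequence of $n$ entries, each a bit. For $1\le i\le j$, an \emph{$i$-list} is a sequence of $\exp_i(n)$ entries. Each entry consists of a value and an $(i-1)$-list, called its \emph{index}. The indices spell $0,1,\dots,\exp_i(n)-1$ in binary, least significant bit first. The values are bits for $i<j$, and letters of configurations for $i=j$. Each level has its own brackets. A computation is encoded as a sequence of $j$-lists.

We use first-order formulas over the positions of a word $w_0$. The number of atoms is bounded independently of $n$. Each atom is a deterministic automaton of polynomial size, which reads $w_0$ with the positions of the variables marked.

Let $\same_0(x,y)$ be the atom stating that two entries have the same position in their $0$-lists. For $i\ge1$ and entries $x,y$ of $i$-lists, let $\same_i(x,y)$ state that for all entries $x'$ of the index of $x$ and $y'$ of the index of $y$, $\same_{i-1}(x',y')$ implies that $x'$ and $y'$ have equal values. This is a $\Pi_i$ formula. If the lists of lower levels are well formed, it expresses equality of the two indices.

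A word fails to encode an accepting computation on the given input if and only if it has one of the following errors.
\begin{enumerate}
\item The brackets are wrong, a $0$-list has the wrong length, the first index of a list is not zero, the all-ones index does not occur exactly at the last entry of a list, the first configuration is wrong, or no accepting state occurs. This is a single atom.
\item For some $1\le i\le j$, two consecutive entries of an $i$-list have indices that contain entries $x',y'$ with $\same_{i-1}(x',y')$ that violate the rule for adding one. The rule is that the two bits differ exactly when all bits before $x'$ in its list are $1$. This is a $\Sigma_i$ formula.
\item Two consecutive $j$-lists contain entries $x,y$ with $\same_j(x,y)$ such that the value of $y$ is not the one determined by $x$ and its neighbors. This is a $\Sigma_{j+1}$ formula.
\end{enumerate}
Indeed, if there is no error of the first two forms, then all lists are well formed, by induction on the level. The third form then checks the steps of the machine.

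The disjunction of the errors is a $\Sigma_{2d+1}$ formula. It holds for every nonempty $w_0$ if and only if the machine does not accept. Put it in prenex form, and represent its $2d+1$ blocks of variables by words $h_0,w_1,h_1,\dots,w_d,h_d$ of the same length as $w_0$. Each variable has its own track, and denotes the first marked position on that track, or the last position if none is marked. The matrix is a Boolean combination of boundedly many atoms, so it is a deterministic automaton $\mathcal A$ of polynomial size. Since $2d$-EXPSPACE is closed under complement, the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{SH11} A. Saboori and C. N. Hadjicostis. Verification of $K$-step opacity and analysis of its complexity. \emph{IEEE Trans. Automation Science and Engineering}, 8(3), 2011.
\bibitem{SH12} A. Saboori and C. N. Hadjicostis. Verification of infinite-step opacity and complexity considerations. \emph{IEEE Trans. Automatic Control}, 57(5), 2012.
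\bibitem{Yin26} X. Yin. Opacity in discrete event systems: a perspective and overview. arXiv:2602.22713, 2026.
\bibitem{ML19} S. Mohajerani and S. Lafortune. Transforming opacity verification to nonblocking verification in modular systems. arXiv:1904.06242, 2019.
\bibitem{MY19} T. Masopust and X. Yin. Complexity of detectability, opacity and A-diagnosability for modular discrete event systems. \emph{Automatica}, 101, 2019.
\bibitem{NLH18} M. Noori-Hosseini, B. Lennartson, and C. N. Hadjicostis. Incremental observer reduction applied to opacity verification and synthesis. arXiv preprint, 2018.
\bibitem{AK86} K. R. Apt and D. Kozen. Limits for automatic verification of finite-state concurrent systems. \emph{Information Processing Letters}, 22, 1986.
\bibitem{Mey08} R. Meyer. On boundedness in depth in the $\pi$-calculus. In \emph{IFIP TCS}, 2008.
\bibitem{DSZ10} G. Delzanno, A. Sangnier, and G. Zavattaro. Parameterized verification of ad hoc networks. In \emph{CONCUR}, 2010.
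\bibitem{TLSG17} Y. Tong, Z. Li, C. Seatzu, and A. Giua. Decidability of opacity verification problems in labeled Petri net systems. \emph{Automatica}, 80, 2017.
\bibitem{SK15} A. Siirtola and J. Kortelainen. Multi-parameterised compositional verification of safety properties. \emph{Information and Computation}, 244, 2015.
\bibitem{KL13} P. Kouvaros and A. Lomuscio. A cutoff technique for the verification of parameterised interpreted systems with parameterised environments. In \emph{IJCAI}, 2013.
\bibitem{WWGS24} N. Waldburger, C. Weil-Kennedy, P. Ganty, and C. S\'anchez. Temporal hyperproperties for population protocols. arXiv:2410.11572, 2024.
\bibitem{Buc62} J. R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.
\bibitem{BP11} M. Bodirsky and M. Pinsker. Reducts of Ramsey structures. In \emph{Model Theoretic Methods in Finite Combinatorics}, Contemporary Mathematics 558, 2011.
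\bibitem{Esp14} J. Esparza. Keeping a crowd safe: on the complexity of parameterized verification. arXiv:1405.1841, 2014.
\bibitem{WZH10} T. Wies, D. Zufferey, and T. A. Henzinger. Forward analysis of depth-bounded processes. In \emph{FoSSaCS}, 2010.
\bibitem{Sto74} L. J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem{NO12} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez. \emph{Sparsity}. Springer, 2012.
\bibitem{GHKNS19} J. Goubault-Larrecq, S. Halfon, P. Karandikar, K. Narayan Kumar, and Ph. Schnoebelen. The ideal approach to computing closed subsets in well-quasi-orderings. arXiv:1904.10703, 2019.
\bibitem{BM21} J. Balun and T. Masopust. Comparing the notions of opacity for discrete-event systems. arXiv:2102.02889, 2021.
\end{thebibliography}

\end{document}
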